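\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Reg}{\operatorname{Reg}}

\title{Contextual prescriptions from representations learned for prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted sample average approximation (SAA) usually takes its scenario weights from a model fitted to predict the conditional mean, although the optimal decision depends on more than the mean. We determine when a small prediction error forces a small prescription regret, whatever the fitting procedure. For representations with convex cells, which include oblique trees and forests, the answer is a dichotomy. Let the mean be an analytic function of \(k\) linear factors that also govern the expected costs. If its level sets are ruled by line segments, the prediction error can vanish while the regret does not. Otherwise, a root mean squared error \(\tau\) gives regret of order \(\tau^{1/s}\) in probability, apart from sampling error. The integer \(s\le k\) is an order of contact between lines and level sets. The exponent is sharp for every such mean, and the constant does not depend on the number of features. With \(d_\xi\) outcomes, a typical mean has \(s\le\lceil k/d_\xi\rceil\), so even one outcome typically suffices. We also give necessary and sufficient conditions for axis-parallel trees, learned Mahalanobis dissimilarities, and unrestricted representations. As a consequence, fully adaptive greedy oblique trees yield consistent prescriptions with leaf or routing-path weights whenever the mean is not ruled.
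\end{abstract}

\section{Introduction}

A planner who must commit capacity before demand is known often has a demand model that was fitted by least squares. The right commitment, however, also depends on the dispersion and the tails of demand. We study when the fitted model nevertheless identifies the historical observations that are relevant to the decision.

Let \(X\in\R^{d_x}\) be the features, \(\xi\in\R^{d_\xi}\) the uncertain parameters, and \(c(z,\xi)\) the cost of a decision \(z\in\cZ\). In context \(x\), the objective is \(F(z\mid x)=\E[c(z,\xi)\mid X=x]\). Given observations \((X_i,\xi_i)_{i=1}^n\), weighted SAA \cite{BK} prescribes
\begin{equation}\label{eq:saa}
\widehat z_n(x)\in\arg\min_{z\in\cZ}\sum_{i=1}^n w_i(x)\,c(z,\xi_i),
\end{equation}
where \(w(x)\) is a probability vector.

Otero and Demeulemeester \cite{OD} construct the weights from a learned representation and a dissimilarity, and ask what information the representation should preserve. Their kernel guarantee requires the fitted dissimilarity to converge to a population dissimilarity that controls the expected costs. Their tree guarantee requires shrinking regions, which they enforce through the splitting rule. Several methods that perform well in their experiments are trained only to predict, and neither guarantee is shown to apply to them. They leave open the cases of fully adaptive trees and of metric learning for kernel regression (MLKR), and they assess neural representations only empirically.

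These cases raise a common question: \emph{does a representation that predicts well have to prescribe well?} The usual answer is no. If a feature changes the variance but not the mean, a regression tree has no reason to split on it. Examples of this kind motivate distributional and decision-aware splitting rules \cite{ATW,KM,Cevid}. A dimension count suggests that the difficulty is widespread. The level sets of a scalar mean are hypersurfaces, and the rest of the distribution can vary freely along them.

We show that the dimension count is misleading for trees. A leaf is convex, so it contains the segment between any two contexts that it groups. If the tree predicts well, the mean must be nearly constant along that entire segment. What a tree can lose is therefore determined by the straight lines in the level sets, and most level sets contain none through a typical point.

Our main contribution is Theorem~\ref{thm:main}, which turns this observation into an exact conversion from prediction error to regret for every analytic mean. Either the level sets are ruled and no polynomial conversion exists, or the conversion has exponent exactly \(1/s\) for an integer \(s\le k\), where \(k\) is the number of relevant linear factors. The result places no condition on how the tree was grown. We then (i) derive consistency for forests and greedy trees, (ii) show that every Mahalanobis matrix that predicts well also prescribes well, provided that each relevant direction affects the mean, and (iii) show that unrestricted representations need a much stronger condition.

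\subsection{Related work}

For costs that are linear in the uncertain parameters, prediction error controls regret directly \cite{HKM}. For general costs, guarantees are available for kernel weights on specified or accurately estimated representations, and for methods that learn the objective or the conditional distribution \cite{BK,OD,HHL}. At the population level, squared loss requires a representation to retain only the conditional mean \cite{Sev}. We quantify what else it must retain because of the shape of its cells.

Consistency results for tree-based distribution estimates and prescriptions generally impose or assume localization. They use randomized or balanced splits \cite{Mein,ATW,KM,Cevid}, a margin condition on the splitting gain \cite{AL}, or vanishing variation of the conditional distribution within cells \cite{EM}. A separate literature proves regression consistency for greedy trees, with axis-parallel splits in additive models \cite{SBV,KT} and with oblique splits more generally \cite{CCK}. Our results connect the two by deducing localization from regression accuracy. For MLKR \cite{WT}, the closest work is that of Conn and Li \cite{CL}, who bound the prediction error under a cross-validated bandwidth matrix.

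Two geometric ideas come from elsewhere. Davydov \cite{Dav} uses curvature to limit the accuracy of piecewise constant approximation on convex partitions, which is related to our case \(s=2\). The fact that high-order contact with lines forces a surface to be ruled goes back to Monge, Salmon, and Cayley, and Landsberg \cite{Land} proves it in every dimension. Proposition~\ref{prop:gap} is a version of his theorem for families of level sets. Our contribution is the matching pair of regret bounds governed by this order of contact.

Section~\ref{sec:setting} describes the model and the weights. Section~\ref{sec:results} states the guarantees, and Section~\ref{sec:conclusions} concludes. The formal assumptions and the proofs are in the appendices.

\section{Prediction error and prescription regret}\label{sec:setting}

As in \cite{OD}, the representation is learned on a fitting sample that is independent of the SAA sample. We condition on the fitting sample and use the historical outcomes without transformation. For an independent new context \(X\), the regret is
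\[
\Reg=F(\widehat z_n(X)\mid X)-\min_{z\in\cZ}F(z\mid X).
\]

Let \(U=B^\top X\in\R^k\) be linear factors such that
\begin{equation}\label{eq:model}
\E[\xi\mid X]=m(U),\qquad
\Gamma(x,x'):=\sup_{z\in\cZ}|F(z\mid x)-F(z\mid x')|\le L_\rho\|B^\top(x-x')\|.
\end{equation}
The matrix \(B\) is unknown and is not used by any method. The choice \(B=I\) is allowed. The factors include every direction that affects the costs, and \(m\) need not depend on all of them. We assume that \(U\) has compact support \(\cU\), that \(m\) is real analytic, and that the density of \(X\) is within a constant factor of a log-concave density. The last condition covers densities bounded above and below on a convex body, as well as Gaussian densities restricted to one.

\paragraph{Partition weights.}
A partition representation maps \(x\) to one of at most \(J\) cells. \emph{Leaf weights} are uniform over the SAA observations in the cell of \(x\). If there are none, any weights determined by the cell and the SAA features may be used. For a binary tree, the \emph{routing weights} of \cite{OD} are proportional to \(\exp(-\rho(x,X_i)^2/2h^2)\), where \(\rho\) counts the edges between two leaves. We take \(0<h\le1\). An \emph{ensemble}, such as a forest, averages the weights of finitely many partitions. We call all of these \emph{partition weights}.

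An \emph{oblique tree} splits each node by a hyperplane, so its cells are convex. Axis-parallel trees, such as classification and regression trees (CART), are a special case.

\paragraph{Prediction error.}
The approximation error \(\tau\) of a partition is given by
\[
\tau^2=\E\bigl\|m(U)-\E[m(U)\mid\text{cell of }X]\bigr\|^2 .
\]
Every predictor that is constant on the cells, including the fitted tree, has excess mean squared error at least \(\tau^2\). For an ensemble, \(\tau^2\) is the average over its partitions. We also use the prediction error of the weights themselves and a remainder term:
\[
\varepsilon_w^2=\E\Bigl\|\sum_{i=1}^n w_i(X)\xi_i-m(U)\Bigr\|^2,
\qquad
v_n=\sqrt{J/n}+e^{-2/h^2}.
\]
The term \(e^{-2/h^2}\) is omitted for leaf weights.

Table~\ref{tab:summary} summarizes the results. Each condition is also necessary: if it fails, some sequence of representations of that type has vanishing prediction error and nonvanishing regret in a newsvendor problem.

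\begin{table}[ht]
\centering\footnotesize
\caption{When prediction error controls regret.}\label{tab:summary}
\begin{tabular}{@{}lll@{}}
\toprule
Representation & Condition on the mean & Regret bound\\
\midrule
Arbitrary cells & Injective on a set of full measure & \(\tau+v_n\)\\
Convex cells & Not ruled & \(\tau^{1/s}+v_n\), with \(s\le k\)\\
Axis-parallel boxes & Depends on every feature entering \(U\) & \(\tau+v_n\)\\
Mahalanobis kernel & Depends on every direction of \(U\) & \(\varepsilon_w^{1/2}\)\\
\bottomrule
\end{tabular}
\end{table}

\section{Statistical guarantees}\label{sec:results}

Assumptions~\ref{as:samples}--\ref{as:features} of Appendix~\ref{app:main} formalize the conditions above and hold throughout. In the lower bounds, a \emph{newsvendor instance} has cost \(|z-\xi_1|\) on \(\cZ=[-1,1]\), where \(\xi_1\) is the first outcome component. It has the given feature distribution and the given mean \(m\), and its constant \(L_\rho\) is bounded in terms of \(m\) and \(\cU\).

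\subsection{The role of the conditional mean}

We call \(m\) \emph{ruled} if the points that lie on a nondegenerate segment along which \(m\) is constant form a set of positive Lebesgue measure. To measure how closely a line can follow a level set, expand
\[
m(u+t\omega)=m(u)+\sum_{j\ge1}a_j(u,\omega)t^j
\]
and put
\[
\kappa_s(u,\omega)=\max_{1\le j\le s}\|a_j(u,\omega)\|,\qquad
\kappa_s(u)=\min_{\|\omega\|=1}\kappa_s(u,\omega).
\]
The \emph{contact order} \(s(m)\) is the smallest \(s\ge1\) such that \(\kappa_s>0\) almost everywhere on \(\cU\). It is infinite if there is no such \(s\).

\begin{proposition}[Contact order]\label{prop:gap}
Let \(\varrho\) be the maximal rank of the Jacobian \(Dm\) on \(\cU\). If \(m\) is ruled, then \(s(m)=\infty\). Otherwise, \(s(m)\le k-\varrho+1\le k\).
\end{proposition}

For example, a scalar linear mean is ruled when \(k\ge2\). So is any mean that ignores a factor, which covers the usual variance counterexample. The multiplicative demand model \(m(u)=u_1\cdots u_k\), with \(k\ge2\) positive factors, has \(s=2\) because \(\log m\) has a negative definite Hessian. The mean \(u_3+u_1u_2+u_1^3+u_2^3\) has \(s=3\) near the origin.

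\subsection{Representations with convex cells}

\begin{theorem}[Conversion from prediction error to regret]\label{thm:main}
Let \(s=s(m)\).
\begin{enumerate}
\item[(a)] Suppose that \(m\) is not ruled. For every \(\delta\in(0,1)\), there is \(C_\delta\) such that all partition weights with convex cells satisfy
\begin{equation}\label{eq:main}
\Pp\bigl\{\Reg>C_\delta(\tau^{1/s}+v_n)\bigr\}\le\delta .
\end{equation}
The constant depends only on \(\delta\), \(m\), the law of \(U\), \(\cZ\), and the constants \(L_z,L_\rho,\Lambda\) in the assumptions. In particular, it does not depend on \(d_x\), \(n\), or the fitting procedure.
\item[(b)] Suppose that \(m\) is not ruled. There is \(c>0\) such that, for every small \(\varepsilon>0\), some oblique tree with \(\tau\le\varepsilon\) and some newsvendor instance satisfy
\[
\Pp\{\Reg\ge c\,\varepsilon^{1/s}\}\ge c .
\]
\item[(c)] Suppose that \(m\) is ruled. Then (b) holds with \(1/\log(1/\varepsilon)\) in place of \(\varepsilon^{1/s}\). Moreover, there are a fixed newsvendor instance and a sequence of convex partitions with \(\tau\to0\) and \(\Pp\{\Reg\ge c\}\ge c\).
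\end{enumerate}
The lower bounds hold for every \(n\) and every decision rule that sees \(X\) only through its cell.
\end{theorem}

The only possible polynomial exponents are thus \(1,1/2,\ldots,1/k\). The next result shows that ruled means are exceptional and describes the benefit of predicting several outcomes jointly.

\begin{proposition}[Typical means]\label{prop:generic}
Let \(s_0=\lceil k/d_\xi\rceil\). For Lebesgue-almost every polynomial map \(\pi:\R^k\to\R^{d_\xi}\) of degree at most \(s_0\), we have \(s(m+\pi)\le s_0\). If also \(d_\xi<k\), then in a model with mean \(m+\pi\), all partition weights with convex cells satisfy
\[
\E\Reg\le C(\tau^{1/s_0}+v_n).
\]
There is a polynomial \(m\) for which \(s(m+\pi)=s_0\) for almost every sufficiently small \(\pi\).
\end{proposition}

Consistency alone needs no smoothness, and it tolerates segments along which the expected costs are also constant. By \eqref{eq:model}, we may write \(F(z\mid u)\) for the objective at a context with factors \(u\).

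\begin{proposition}[Continuous means]\label{prop:continuous}
Let \(m\) be merely continuous. Suppose that, for almost every \(u\), we have \(F(\cdot\mid u)=F(\cdot\mid u')\) whenever \(m\) is constant on the segment \([u,u']\subset\cU\). Then partition weights with convex cells satisfy \(\E\Reg\to0\) whenever \(\tau\to0\) and \(v_n\to0\).
\end{proposition}

\subsection{Tree and forest weights}

A forest can predict much better than its individual trees. Its prediction error still controls their approximation errors.

\begin{corollary}[Consistency of forest prescriptions]\label{cor:forest}
An ensemble with leaf weights satisfies \(\tau^2\le C(\varepsilon_w+J/n)\). Hence, if \(m\) is not ruled, every sequence of oblique forests with leaf weights, \(\varepsilon_w\to0\), and \(J/n\to0\) has \(\Reg\xrightarrow{p}0\).
\end{corollary}

For axis-parallel splits, only segments parallel to the axes matter. Let \(b_j\in\R^k\) be the \(j\)th row of \(B\).

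\begin{proposition}[Axis-parallel cells]\label{prop:boxes}
Let \(X\) have a density bounded above and below on \([0,1]^{d_x}\). Suppose that \(Dm(\cdot)b_j\not\equiv0\) whenever \(b_j\ne0\). Then \eqref{eq:main} holds with \(s=1\) for all partition weights whose cells are axis-parallel boxes, with a constant that also depends on \(B\). If the condition fails, there are a newsvendor instance and axis-parallel trees with \(\tau\to0\) and \(\E\Reg\ge c>0\).
\end{proposition}

Any regression consistency theorem for trees now gives a consistency theorem for prescriptions. The following example imposes no balance condition, random splits, or order of the features.

\begin{corollary}[Fully adaptive trees]\label{cor:greedy}
Let \(\xi\) be bounded and let \(m\) not be ruled. Grow a tree to depth \(D_N\) on \(N\) fitting observations, splitting each node by a hyperplane that minimizes the within-child sum of squares. Suppose that
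\[
D_N\to\infty,\qquad 2^{D_N}d_x\log N/N\to0,\qquad 2^{D_N}/n\to0 .
\]
Then \(\Reg\xrightarrow{p}0\) for leaf weights, and for routing weights with any \(h_N\to0\). The same holds for standard CART splits when the mean is additive in the features and the conditions of Proposition~\ref{prop:boxes} hold, whether or not \(m\) is ruled.
\end{corollary}

For general trees, the bandwidth must shrink. Consider a tree on \([0,1]\) that removes short intervals of equal length alternately from the two ends. It approximates a continuous mean well, but the leaves of \(x\) and \(1-x\) are at most three edges apart. At a fixed bandwidth, routing weights continue to mix these contexts.

\subsection{Learned Mahalanobis dissimilarities}

MLKR chooses a positive semidefinite matrix \(M\) by prediction error and uses
\begin{equation}\label{eq:mlkr}
w_i(x)\propto\exp\bigl\{-(x-X_i)^\top M(x-X_i)/2\bigr\}.
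\end{equation}
As noted in \cite{OD}, equally accurate matrices may define different dissimilarities. The next result holds for all of them, so no limiting matrix has to be identified.

\begin{theorem}[Mahalanobis weights]\label{thm:mlkr}
Let \(X\) have a density bounded above and below on a convex body \(\cX\), and let \(\E[\|\xi-m(U)\|^2\mid X]\ge\sigma^2>0\). Suppose that \(Dm(\cdot)\omega\not\equiv0\) for every \(\omega\ne0\). Then there is \(C\) such that, for every \(M\succeq0\) and every \(n\), the weights \eqref{eq:mlkr} satisfy
\[
\E\Reg\le C\,\varepsilon_w^{1/2}.
\]
If the condition on \(m\) fails, there are a newsvendor instance and matrices \(M_n\) with \(\varepsilon_w\to0\) and \(\E\Reg\ge c>0\).
\end{theorem}

The condition says that the columns of \(B\) span the central mean subspace \cite{Cook}. Here the constant may depend on \(d_x\).

\subsection{Unrestricted representations}

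Clusters in the last hidden layer of a network can have any shape in the feature space. In particular, they can follow curved level sets.

\begin{proposition}[Arbitrary cells]\label{prop:arbitrary}
If \(m\) is injective on a set of full measure, then \eqref{eq:main} holds with \(s=1\) for all partition weights. Otherwise, there is a newsvendor instance in which every rule based on the representation \(\phi(X)=m(U)\) has \(\E\Reg\ge c>0\). The second case always occurs when \(d_\xi<k\).
\end{proposition}

For \(d_\xi>k\), the first case holds for almost every linear perturbation of \(m\) \cite[Theorem~3.1]{BGS}. For \(d_\xi<k\), even exact prediction does not certify a last hidden layer.

A ReLU network, however, has an analogue of the routing path: the pattern of its active units. The inputs that share a pattern form a convex set on which the network is affine. Grouping bounded contexts by pattern and rounded output therefore gives convex cells, with \(\tau\) at most the prediction error plus the rounding error. Theorem~\ref{thm:main} applies to this representation of the same network, although \(J\) can be very large.

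\section{Conclusions}\label{sec:conclusions}

What a representation learned for prediction preserves depends on the shape of the sets over which it pools observations. Convex cells can lose information only along segments on which the mean is constant. In the absence of such segments, the order of contact between lines and level sets gives the exact exponent that converts prediction error into regret. This provides a justification for reusing regression trees, forests, and learned metrics in stochastic programs for which they were not trained.

Several questions remain. For ruled means, we prove failure for general convex partitions but only a logarithmic lower bound for trees. We do not know whether the square root lost in Corollary~\ref{cor:forest} is necessary for every contact order. For standard CART outside additive models, our guarantee is conditional on regression accuracy. Finally, the rates require linear factors and an independent SAA sample.

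\begin{thebibliography}{99}\small
\bibitem{AL} F.~Angelim and A.~Leite. Partition tree: conditional density estimation over general outcome spaces. arXiv:2602.04042, 2026.
\bibitem{ATW} S.~Athey, J.~Tibshirani, and S.~Wager. Generalized random forests. \emph{Ann. Statist.} 47, 2019.
\bibitem{BGS} K.~Bara\'nski, Y.~Gutman, and A.~\'Spiewak. A probabilistic Takens theorem. \emph{Nonlinearity} 33, 2020.
\bibitem{Barron} A.~Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 1993.
\bibitem{BK} D.~Bertsimas and N.~Kallus. From predictive to prescriptive analytics. \emph{Management Sci.} 66, 2020.
\bibitem{BM} E.~Bierstone and P.~Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67, 1988.
\bibitem{CCK} M.~Cattaneo, R.~Chandak, and J.~Klusowski. Convergence rates of oblique regression trees for flexible function libraries. \emph{Ann. Statist.} 52, 2024.
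\bibitem{Cevid} D.~\'Cevid, L.~Michel, J.~N\"af, P.~B\"uhlmann, and N.~Meinshausen. Distributional random forests. \emph{J. Mach. Learn. Res.} 23, 2022.
\bibitem{CL} D.~Conn and G.~Li. An oracle property of the Nadaraya--Watson kernel estimator for high-dimensional nonparametric regression. \emph{Scand. J. Statist.} 46, 2019.
\bibitem{Cook} R.~D.~Cook and B.~Li. Dimension reduction for conditional mean in regression. \emph{Ann. Statist.} 30, 2002.
\bibitem{Dav} O.~Davydov. Approximation by piecewise constants on convex partitions. \emph{J. Approx. Theory} 164, 2012.
\bibitem{EM} K.~Elie-Dit-Cosaque and V.~Maume-Deschamps. Random forest estimation of conditional distribution functions and conditional quantiles. \emph{Electron. J. Statist.} 16, 2022.
\bibitem{HHL} L.~J.~Hong, W.~Huang, and X.~Li. Contextual decision making: predictive or generative. arXiv:2610.32584, 2026.
\bibitem{HKM} Y.~Hu, N.~Kallus, and X.~Mao. Fast rates for contextual linear optimization. \emph{Management Sci.} 68, 2022.
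\bibitem{KM} N.~Kallus and X.~Mao. Stochastic optimization forests. \emph{Management Sci.} 69, 2023.
\bibitem{KT} J.~Klusowski and P.~Tian. Large scale prediction with decision trees. \emph{J. Amer. Statist. Assoc.} 119, 2024.
\bibitem{Land} J.~M.~Landsberg. Is a linear space contained in a submanifold? On the number of derivatives needed to tell. \emph{J. Reine Angew. Math.} 508, 1999.
\bibitem{Mein} N.~Meinshausen. Quantile regression forests. \emph{J. Mach. Learn. Res.} 7, 2006.
\bibitem{OD} R.~Otero and E.~Demeulemeester. Contextual stochastic optimization using learned feature representations. arXiv:2611.36592, 2026.
\bibitem{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.
\bibitem{SBV} E.~Scornet, G.~Biau, and J.-P.~Vert. Consistency of random forests. \emph{Ann. Statist.} 43, 2015.
\bibitem{Sev} V.~Sevetlidis. Bayes-sufficient representations in supervised learning. arXiv:2606.04045, 2026.
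\bibitem{WT} K.~Weinberger and G.~Tesauro. Metric learning for kernel regression. \emph{AISTATS}, 2007.
\end{thebibliography}

\appendix

\section{Proofs for representations with convex cells}\label{app:main}

\subsection{Notation and assumptions}

Positive constants \(c,C\) may change from line to line and never depend on \(n\) or the fitted representation. We write \(w_i=w_i(X)\) and \(U_i=B^\top X_i\). We repeatedly use the following fact. If \(S\) is a sum of \(n-1\) independent \([0,1]\)-valued variables with common mean \(p>0\), then
\begin{equation}\label{eq:binomial}
\E\frac1{1+S}\le\frac1{np}.
\end{equation}
Indeed, convexity reduces the claim to Bernoulli variables, for which the left side equals \((1-(1-p)^n)/(np)\).

\begin{assumption}[Samples and costs]\label{as:samples}
The new observation, the SAA observations, and the fitting observations are i.i.d., with \(\E\|\xi\|^2<\infty\). The weights do not depend on the SAA outcomes. The set \(\cZ\subset\R^{d_z}\) is nonempty and compact. The costs are integrable and \(L_z\)-Lipschitz in \(z\). Ties in \eqref{eq:saa} are resolved by a fixed measurable rule.
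\end{assumption}

\begin{assumption}[Factors]\label{as:factors}
Condition \eqref{eq:model} holds with \(B\in\R^{d_x\times k}\) of rank \(k\). The support \(\cU\) of \(U\) is compact, and \(m\) is real analytic on a connected neighborhood of \(\cU\).
\end{assumption}

\begin{assumption}[Features]\label{as:features}
The density \(f\) of \(X\) satisfies \(f_0/\Lambda\le f\le\Lambda f_0\) for a log-concave probability density \(f_0\) and a constant \(\Lambda\ge1\).
\end{assumption}

Marginals of log-concave densities are log-concave \cite{Prekopa}. Thus \(\cU\) is a convex body. The density of \(U\) is bounded, and it is bounded away from zero on compact subsets of the interior of \(\cU\).

\subsection{From regret to localization}

\begin{lemma}\label{lem:regret}
For any weights,
\[
\E[\Reg\mid X,X_1,\ldots,X_n]\le2\sum_iw_i\Gamma(X,X_i)+C\Bigl(\sum_iw_i^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
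This is the standard SAA decomposition, as in \cite{OD}. Fix \(z_0\in\cZ\) and let
\[
Y_i(z)=c(z,\xi_i)-c(z_0,\xi_i)-F(z\mid X_i)+F(z_0\mid X_i).
\]
Up to a term that is independent of \(z\), the objective in \eqref{eq:saa} is \(\sum_iw_iF(z\mid X_i)+\sum_iw_iY_i(z)\). Hence
\[
\Reg\le2\sum_iw_i\Gamma(X,X_i)+2\sup_z\Bigl|\sum_iw_iY_i(z)\Bigr|.
\]
Given the features, the \(Y_i\) are independent, centered, \(2L_z\)-Lipschitz, and zero at \(z_0\). Hoeffding's lemma and Dudley's entropy inequality bound the expected supremum by \(CL_z\operatorname{diam}(\cZ)(d_z\sum_iw_i^2)^{1/2}\).
\end{proof}

For partition weights, choose one partition of the ensemble uniformly at random. Draw \(X'\) from the feature distribution conditioned on the cell of \(X\), and put \(U'=B^\top X'\). Given the partition and the cell, \(X\) and \(X'\) are i.i.d.

\begin{lemma}\label{lem:partition}
All partition weights satisfy
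\[
\E[\Reg\mid X]\le2\,\E[\Gamma(X,X')\mid X]+r(X),
\]
where \(r\ge0\) and \(\E r(X)\le Cv_n\).
\end{lemma}

\begin{proof}
The bound in Lemma~\ref{lem:regret} is convex in the weights, so it suffices to treat one partition. The regret and \(\Gamma\) are bounded, so we may assume that \(J\le n\). Let \(n_X\) count the SAA observations in the cell of \(X\). Summing \eqref{eq:binomial} over the cells gives \(\E(1+n_X)^{-1}\le J/n\). In particular, \(\Pp\{n_X=0\}\le J/n\).

If \(n_X\ge1\), every weight is at most \(1/n_X\). Thus \(\sum_iw_i^2\le2/(1+n_X)\) in all cases. Also, given \(X\), the observations in the cell contribute at most \(\E[\Gamma(X,X')\mid X]\) to the expectation of \(\sum_iw_i\Gamma(X,X_i)\).

It remains to bound the weight outside the cell. It is at most \(\mathbf 1\{n_X=0\}+2S_{\rm out}/(1+n_X)\), where \(S_{\rm out}\) is the sum of the routing kernel values outside the cell, and \(S_{\rm out}=0\) for leaf weights. Let \(p_Q\) be the probability of leaf \(Q\). By \eqref{eq:binomial},
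\[
\E\frac{S_{\rm out}}{1+n_X}
\le\sum_{Q:\,p_Q>0}p_Q\sum_{Q'\ne Q}\frac{np_{Q'}e^{-\rho(Q,Q')^2/2h^2}}{np_Q}
\le\sum_{j\ge2}2^{j-1}e^{-j^2/2h^2}\le3e^{-2/h^2}.
\]
Here we used \(h\le1\) and the fact that at most \(2^{j-1}\) leaves are at distance \(j\) from \(Q'\).
\end{proof}

\subsection{The contact order}

\begin{lemma}\label{lem:field}
If \(\kappa_j\) vanishes on a set of positive measure, there is an analytic unit vector field \(\omega\) on an open ball in \(\cU\) such that \(a_i(u,\omega(u))\equiv0\) for \(1\le i\le j\).
\end{lemma}

\begin{proof}
The set \(\{(u,\omega)\in\operatorname{int}\cU\times S^{k-1}:a_1=\cdots=a_j=0\}\) is real analytic. It is therefore a countable union of analytic submanifolds \cite{BM}. Its projection to \(\cU\) has positive measure. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. It then has a local analytic section.
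\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
If \(m\) is ruled, every \(\kappa_j\) vanishes on a set of positive measure, so \(s(m)=\infty\). Conversely, suppose that \(s(m)>j:=k-\varrho+1\), and take the field from Lemma~\ref{lem:field}. We show that \(m\) is constant along its lines, so that \(m\) is ruled.

If not, let \(R>j\) be the first order at which \(a(u):=a_R(u,\omega(u))\) is not identically zero. Then
\[
H(u,t):=m(u+t\omega(u))=m(u)+t^Ra(u)+O(t^{R+1}),
\]
and \(D_uH=Dm(u)+O(t^R)\). By analyticity, we can fix \(u\) with \(a(u)\ne0\) and \(\operatorname{rank}Dm(u)=\varrho\). Let \(A=D\omega(u)\). For small \(t\), the chain rule gives
\[
\partial_tH=D_uH\,(I+tA)^{-1}\omega(u).
\]
Comparing powers of \(t\) yields
\[
Dm(u)A^i\omega=0\quad(0\le i\le R-2),\qquad
Dm(u)A^{R-1}\omega=(-1)^{R-1}R\,a(u)\ne0 .
\]
The vectors \(\omega,A\omega,\ldots,A^{R-2}\omega\) thus lie in \(\ker Dm(u)\). They are linearly independent, since otherwise their span would be invariant under \(A\) and would contain \(A^{R-1}\omega\). Hence \(R-1\le k-\varrho\), which contradicts \(R>j\).

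Finally, a mean that is not ruled is not constant, so \(\varrho\ge1\).
\end{proof}

\subsection{Proof of the upper bound}

For \(u,u'\in\cU\), measure the variation of the mean along their segment by
\[
e(u,u')^2=\int_0^1\|m(u+t(u'-u))-m(u)\|^2\,dt .
\]

\begin{lemma}\label{lem:segment}
If the cells are convex, then \(\E\,e(U,U')^2\le2(2^k\Lambda^6+1)\tau^2\).
\end{lemma}

\begin{proof}
Fix a cell of positive probability. Let \(\nu\) be the conditional law of \(U\) in this cell, and let \(\nu_0\) be the corresponding law under \(f_0\). Then \(\Lambda^{-2}\nu_0\le\nu\le\Lambda^2\nu_0\), and \(\nu_0\) has a log-concave density \(g\) on \(\R^k\).

For independent \(V,V'\sim\nu_0\) and \(0<t<1\), the density of \((1-t)V+tV'\) at \(u\) is
\begin{align*}
\int g(u-ty)\,g(u+(1-t)y)\,dy
&\le g(u)\int g(u-ty)^t\,g(u+(1-t)y)^{1-t}\,dy\\
&\le g(u)\,t^{-kt}(1-t)^{-k(1-t)}\le2^kg(u).
\end{align*}
The first inequality is log-concavity, and the second is H\"older's inequality. The conditional law of \((1-t)U+tU'\) is therefore at most \(2^k\Lambda^6\nu\). Subtract the cell mean of \(m\) from both terms in the definition of \(e\), and use \(\|a-b\|^2\le2\|a\|^2+2\|b\|^2\). Averaging over \(t\), the cells, and the partitions gives the claim.
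\end{proof}

\begin{lemma}\label{lem:taylor}
For every integer \(s\ge1\) and every \(\eta>0\), there is \(c>0\) such that
\[
e(u,u+\ell\omega)\ge c\,\kappa_s(u,\omega)^{1+\eta}\ell^s
\]
whenever \(\|\omega\|=1\), \(\ell>0\), and \(u,u+\ell\omega\in\cU\).
\end{lemma}

\begin{proof}
Write \(\kappa=\kappa_s(u,\omega)\), assume that \(\kappa>0\), and fix an integer \(R\ge s\). For \(0<b\le\min\{1,\ell\}\), Taylor's theorem and the equivalence of norms on polynomials of degree at most \(R\) give
\[
e(u,u+b\omega)\ge c\kappa b^s-Cb^{R+1}.
\]
Take \(b=c_1\kappa^{1/(R+1-s)}\ell\). Since \(\kappa\) and \(\ell\) are bounded, a small constant \(c_1\) makes \(b\) admissible and the second term at most half of the first. Restricting the integral to the initial part of the segment gives
\[
e(u,u+\ell\omega)\ge(b/\ell)^{1/2}e(u,u+b\omega)\ge c\,\kappa^{1+(s+1/2)/(R+1-s)}\ell^s .
\]
Choose \(R\) so that \((s+1/2)/(R+1-s)\le\eta\).
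\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let \(G(X)=\E[e(U,U')^2\mid X]\). Lemma~\ref{lem:partition}, condition \eqref{eq:model}, Lemma~\ref{lem:taylor}, and Jensen's inequality give
\begin{equation}\label{eq:pointwise}
\E[\Reg\mid X]\le C\,\kappa_s(U)^{-(1+\eta)/s}G(X)^{1/(2s)}+r(X).
\end{equation}
Take \(\eta=1\). We have \(\kappa_s(U)>0\) almost surely, \(\E G(X)\le C\tau^2\) by Lemma~\ref{lem:segment}, and \(\E r(X)\le Cv_n\). By Markov's inequality, the right side of \eqref{eq:pointwise} is at most \(C_\delta(\tau^{1/s}+v_n)\) outside a set of contexts of probability \(\delta/2\). A conditional application of Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:continuous}]
Lemmas~\ref{lem:partition} and~\ref{lem:segment} use no smoothness. Regard \(\Gamma\) as a function of the factors, fix \(\gamma>0\), and let \(q(u)=\inf\{e(u,u'):\Gamma(u,u')\ge\gamma\}\). By continuity and compactness, \(q>0\) almost everywhere. For \(t>0\),
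\[
\Pp\{\Gamma(X,X')\ge\gamma\}\le\Pp\{q(U)\le t\}+C\tau^2/t^2 .
\]
Let \(\tau\to0\) and then \(t\to0\). Since \(\Gamma\) is bounded, \(\E\Gamma(X,X')\to0\), and Lemma~\ref{lem:partition} applies.
\end{proof}

\subsection{Proof of the lower bounds}\label{app:lower}

\paragraph{The newsvendor instances.}
Let \(\theta:\cU\to[-1/4,1/4]\) be Lipschitz, and let \(b=1+\sup|m_1|\). Put \(\xi=m(U)+b\zeta(1,0,\ldots,0)\), where
\[
\Pp\{\zeta=\pm2\mid X\}=\tfrac14\pm\theta(U),\qquad
\Pp\{\zeta=\pm4\mid X\}=\tfrac14\mp\tfrac12\theta(U).
\]
Given \(X\), the variables \(\zeta\), \(|\zeta|\), and \(\operatorname{sign}\zeta\) have means \(0\), \(3\), and \(\theta(U)\). The first outcome component has absolute value above one and the sign of \(\zeta\). For \(z\in[-1,1]\), it follows that
\[
F(z\mid u)=3b+m_1(u)\theta(u)-z\theta(u).
\]
Thus \eqref{eq:model} holds, and the regret of \(z\) is \(|\theta(u)|-z\theta(u)\). In particular, any rule that sees \(X\) only through a representation \(\phi(X)\) satisfies
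\begin{equation}\label{eq:loss}
\E\Reg\ge\E|\theta(U)|-\E\bigl|\E[\theta(U)\mid\phi(X)]\bigr|.
\end{equation}
The right side is positive if, with positive probability, \(\theta(U)\) takes both signs given \(\phi(X)\).

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
We fill a fixed proportion of \(\cU\) with thin tubes that follow the level sets, and then show that a tree can isolate most of them.

\emph{The direction field.} If \(2\le s<\infty\), use Lemma~\ref{lem:field} with \(j=s-1\). If \(s=1\), use a constant field. If \(m\) is ruled, use the field from the proof of Proposition~\ref{prop:gap} and read \(t^s\) and \(\ell^s\) as zero below.

Translate, rotate, and rescale the coordinates, and write \(u=(t,y)\in\R\times\R^{k-1}\). We may assume that \([0,1]\times[-1,2]^{k-1}\) lies in the domain of the field and in the interior of \(\cU\). On this box, normalize the field to \((1,v(u))\), where \(\|v\|_\infty\le1\) and \(v\) is \(L\)-Lipschitz in the maximum norm. Along segments in the box,
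\[
\|m(u+t(1,v(u)))-m(u)\|\le C|t|^s .
\]

\emph{The tubes.} Let \(1/\ell\) be an integer with \(L\ell<1/2\). Divide \([0,1]\) into intervals \([t_0,t_0+\ell]\), and divide \([0,1]^{k-1}\) into dyadic cubes of side \(\beta=2^{-j}\). For each interval and each cube center \(y_c\), form the parallelepiped
\[
T=\bigl\{(t_0+t,\;y+t\,v(t_0,y_c)):0\le t\le\ell,\ \|y-y_c\|_\infty\le\beta/4\bigr\}.
\]
Within an interval, the axes of distinct tubes stay at distance at least \(\beta(1-L\ell)>\beta/2\). The tubes therefore have disjoint interiors. Their total volume is \(2^{1-k}\), and \(m\) varies by at most \(C(\ell^s+\beta)\) on each.

Subdivide the complement of the tubes by their facet hyperplanes and by a grid of mesh \(\beta\) over \(\cU\). Taking preimages under \(B^\top\) gives a convex partition with
\begin{equation}\label{eq:tubes}
\tau\le C(\ell^s+2^{-j}).
\end{equation}

\emph{The regret.} Take \(\theta(t,y)=(\ell/4)\sin(2\pi t/\ell)\), whose Lipschitz constant does not depend on \(\ell\). In each tube, \(\theta\ge\ell/8\) on one third of the volume and \(\theta\le-\ell/8\) on another third. Any single decision has regret at least \(\ell/8\) on one of these two parts. The density of \(U\) is bounded below on the box. Therefore, if at least half of the tubes are cells, conditioning on the SAA sample gives
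\begin{equation}\label{eq:tuberegret}
\Pp\{\Reg\ge\ell/8\}\ge c .
\end{equation}
For ruled \(m\), fixing \(\ell\) and letting \(j\to\infty\) proves the second claim of (c).

\emph{The tree.} First split at the endpoints \(t_0\) of the intervals. Within each interval, follow the dyadic subdivision of \([0,1]^{k-1}\). At a cube \(Q\) with center \(y_Q\) and side \(W>\beta\), split successively by the \(k-1\) hyperplanes
\[
\bigl\{(t_0+t,y):y_i-t\,v_i(t_0,y_Q)-(y_Q)_i=0\bigr\}.
\]
On a tube with \(y_c\in Q\), the defining function differs from \((y_c-y_Q)_i\) by at most \(\beta/4+L\ell W\). The number \((y_c-y_Q)_i\) is an odd multiple of \(\beta/2\). Hence the tube lies entirely on the side corresponding to its center whenever \(|(y_c-y_Q)_i|>2L\ell W\). At most a proportion \(8L\ell\) of the centers in \(Q\) violate this inequality.

Over all \(j\) levels, at most a proportion \(8L(k-1)\ell j\) of the tubes is affected. Each remaining tube lies intact in its own node. Make it a leaf by splitting along its facets, and subdivide all other leaves by the grid of mesh \(\beta\). The resulting oblique tree satisfies \eqref{eq:tubes}. It satisfies \eqref{eq:tuberegret} if \(8L(k-1)\ell j\le1/2\).

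Choose \(j=\lceil\log_2(C/\varepsilon)\rceil\). For finite \(s\), take \(\ell\) to be of order \(\varepsilon^{1/s}\), with a small constant. Then \(\tau\le\varepsilon\) and \(\ell j\to0\), which proves (b). For ruled \(m\), take \(\ell\) to be of order \(1/j\), with a small constant. This proves the first claim of (c).
\end{proof}

\subsection{Typical means}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Draw the coefficients of \(\pi\) uniformly from a ball, and compute \(\kappa_{s_0}\) for \(m+\pi\). For fixed \((u,\omega)\), the first \(s_0\) nonconstant Taylor coefficients of \(t\mapsto\pi(u+t\omega)\) form a surjective linear function of \(\pi\). By compactness, its smallest singular value is bounded below on \(\cU\times S^{k-1}\). Hence
\[
\Pp\{\kappa_{s_0}(u,\omega)\le t\}\le Ct^{s_0d_\xi}.
\]
The coefficients are uniformly Lipschitz in \(\omega\). For \(t\le1\), a union bound over a \(t\)-net of the sphere gives
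\[
\Pp\{\kappa_{s_0}(u)\le t\}\le Ct^{s_0d_\xi-k+1}\le Ct .
\]
By Fubini's theorem, \(\int_{\cU}\kappa_{s_0}^{-3/4}<\infty\) for almost every \(\pi\). In particular, \(s(m+\pi)\le s_0\).

If \(d_\xi<k\), then \(s_0\ge2\). Apply \eqref{eq:pointwise} with \(s_0\) in place of \(s\) and with \(\eta=1/8\). H\"older's inequality gives
\[
\E\Reg\le C\Bigl(\E\,\kappa_{s_0}(U)^{-2(1+\eta)/(2s_0-1)}\Bigr)^{1-1/(2s_0)}\tau^{1/s_0}+Cv_n .
\]
The expectation is finite because \(2(1+\eta)/(2s_0-1)\le3/4\).

The last claim is immediate if \(s_0=1\). Otherwise, place the origin in the interior of \(\cU\). Since \(d_\xi(s_0-1)\le k-1\), we can label distinct coordinates as \(t\) and \(y_{ij}\), with \(i\le d_\xi\) and \(j<s_0\). Let \(m_i=\sum_{j=1}^{s_0-1}y_{ij}t^{j-1}\). At the origin and in the direction \((1,y)\), the \(i\)th component of \(a_j\) is \(y_{ij}\). By the implicit function theorem, the equations \(a_1=\cdots=a_{s_0-1}=0\) remain solvable for all small \(u\) and \(\pi\). Thus \(s(m+\pi)\ge s_0\).
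\end{proof}

\section{Proofs for selected constructions}

\subsection{Forests and axis-parallel cells}

\begin{proof}[Proof of Corollary~\ref{cor:forest}]
Let \(P_b\) denote conditional expectation given the cell in partition \(b\), and let \(\bar P\) be the average of these operators. Each \(P_b\) is an orthogonal projection, so
\[
\tau^2=\E\langle m,m-\bar Pm\rangle\le\sup\|m\|\;\E\|m-\bar Pm\|.
\]
Given \(X\) and a nonempty cell, the average SAA outcome in the cell has mean \(P_bm\). A cell is empty with probability at most \(J/n\). Hence \(\bar Pm\) is within \(CJ/n\) of \(\E[\sum_iw_i\xi_i\mid X]\) in \(L^1\). Jensen's inequality gives \(\E\|m-\bar Pm\|\le\varepsilon_w+CJ/n\). Now apply Theorem~\ref{thm:main}(a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boxes}]
Let \(\Delta_j\) be the \(j\)th coordinate of \(X'-X\). Under the uniform law on a box, the coordinates are independent. The argument of Lemma~\ref{lem:segment}, applied to coordinate \(j\) alone, therefore gives \(\E\,e(U,U+\Delta_jb_j)^2\le C\tau^2\). For \(b_j\ne0\), Lemma~\ref{lem:taylor} with \(s=\eta=1\) gives
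\[
e(U,U+\Delta_jb_j)\ge c\|Dm(U)b_j\|^2|\Delta_j|.
\]
By analyticity, \(Dm(U)b_j\ne0\) almost surely. Since \(\|U-U'\|\le\sum_j\|b_j\||\Delta_j|\), we conclude as in Theorem~\ref{thm:main}(a).

If \(b_j\ne0\) and \(Dm(\cdot)b_j\equiv0\), fine grids in the other features have \(\tau\to0\). Let \(u_0\) be the factors at the center of the cube, and apply \eqref{eq:loss} with \(\theta(u)=c\,b_j^\top(u-u_0)\) and with \(\phi\) equal to the other features.
\end{proof}

\subsection{Fully adaptive trees}

\begin{proof}[Proof of Corollary~\ref{cor:greedy}]
It suffices to show that \(\E\tau^2\to0\) over the fitting sample. We use the greedy approximation argument of \cite{KT,CCK}.

On \(\cU\), the mean agrees with a smooth compactly supported function. By Fourier inversion, it is a constant plus an integral of half-space indicators against a vector measure of total variation \(V<\infty\) \cite{Barron}. For an additive mean, axis-parallel half-spaces suffice.

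Let \(P_N\) be the empirical law of the fitting sample, and let \(r_D\) be the residual of the tree at depth \(D\). Put \(R_D=P_N\|r_D\|^2-P_N\|\xi-m\|^2\). The residual is orthogonal to functions that are constant on the leaves. Therefore
\[
P_N\langle r_D,m\rangle=P_N\|r_D\|^2-P_N\langle r_D,\xi-m\rangle\ge R_D/2 .
\]
If \(R_D>0\), some admissible half-space \(H\) thus has \(\|P_N(r_D\mathbf 1_H)\|\ge R_D/(2V)\). Splitting every leaf \(Q\) by \(H\) lowers the squared error by at least
\[
\sum_Q\frac{\|P_N(r_D\mathbf 1_{H\cap Q})\|^2}{P_N(Q)}\ge\|P_N(r_D\mathbf 1_H)\|^2 .
\]
The greedy splits do at least as well. Hence \(R_{D+1}\le R_D-(R_D)_+^2/(4V^2)\), and so \(R_D\le4V^2/D\).

Trees of depth \(D\) induce at most \(\exp(C2^Dd_x\log N)\) partitions of \(N\) points, and their leaf values are bounded. Symmetrization and a union bound over these partitions and a \(1/N\)-net of leaf values give
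\[
\E\tau^2\le\frac{4V^2}{D_N}+C\sqrt{\frac{2^{D_N}d_x\log N}{N}}\longrightarrow0 .
\]
Apply Theorem~\ref{thm:main}(a) or Proposition~\ref{prop:boxes}.
\end{proof}

\subsection{Mahalanobis weights}

\begin{proof}[Proof of Theorem~\ref{thm:mlkr}]
Write \(d=d_x\), \(\|y\|_M^2=y^\top My\), \(K_i=\exp(-\|X_i-X\|_M^2/2)\), \(S=\sum_iK_i\), and \(p(X)=\E[K_1\mid X]\). Define
\[
H=\cX-\cX,\qquad E=\{y\in H:\|y\|_M\le1\},\qquad
v=\operatorname{vol}(E),\qquad W=\max_{y\in E}\|B^\top y\|.
\]
The set \(E\) is symmetric and convex, and every \(y\in H\) lies in \(\max\{1,\|y\|_M\}E\).

\emph{The local mass.} Summing over the shells \(j-1\le\|y\|_M<j\) gives \(p\le Cv\). Fix a ball \(\cX_0\) and \(\alpha\in(0,1)\) with \(\cX_0+\alpha H\subset\cX\). Restricting to \(X\in\cX_0\) and \(X_1-X\in\alpha E\) gives
\begin{equation}\label{eq:mass}
cv\le\E K_1^2\le\E K_1\le Cv .
\end{equation}
Take a maximal set of points of \(\cX\) whose pairwise differences lie outside \(E\). It has at most \(C/v\) points, because the corresponding translates of \(E/2\) are disjoint subsets of \(\cX+H\). Thus \(\cX\) can be partitioned into at most \(C/v\) sets within which the kernel is at least \(e^{-2}\). It follows that \(\E[1/p(X)]\le C/v\). By \eqref{eq:binomial},
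\begin{equation}\label{eq:denominator}
\E(1+S)^{-1}\le C/(nv).
\end{equation}
Assume for now that \(n\E K_1\ge1\). Then \(\E S^2\le C(nv)^2\).

\emph{Prediction controls the width.} By analyticity and the condition on \(m\),
\[
\int_{\cX_0}\|Dm(B^\top x)\omega\|^2dx\ge c\|\omega\|^2 .
\]
After reducing \(\alpha\), Taylor's theorem gives, for \(y\in\alpha H\),
\[
\int_{\cX_0}\|m(B^\top(x+y))-m(B^\top x)\|^2dx\ge c\|B^\top y\|^2 .
\]
If \(y^*\in E\) attains \(W\), then \(\|B^\top y\|\ge W/2\) on the subset \(\frac34y^*+\frac14E\) of \(E\). Integrating over \(\alpha E\) and using the symmetry of the kernel, we obtain
\begin{align*}
c\,nvW^2&\le n\,\E\bigl[K_1\|m(U)-m(U_1)\|^2\bigr]\\
&=2\,\E\Bigl[S\Bigl\langle m(U),\,m(U)-\sum_iw_im(U_i)\Bigr\rangle\Bigr]\le C\,nv\,\varepsilon_w .
\end{align*}
The last step uses the Cauchy--Schwarz inequality and Jensen's inequality given the features. Hence \(W^2\le C\varepsilon_w\).

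\emph{The weighted radius.} We have
\[
\sum_iw_i\|U_i-U\|\le\frac{\sum_iK_i\|U_i-U\|+\operatorname{diam}\cU}{1+S}.
\]
By \eqref{eq:binomial}, the first term has conditional mean at most
\[
W\,\frac{\E[K_1(1+\|X_1-X\|_M)\mid X]}{p(X)}\le CW .
\]
To verify the last bound, replace the density by a constant and use polar coordinates around \(X\). Convexity of \(\cX\) implies that, on each ray, the kernel-weighted law of \(\|X_1-X\|_M\) is either concentrated at zero or a \(\chi_d\) law truncated from above. Its mean is at most \(\sqrt d\).

Also \(\sum_iw_i^2\le2/(1+S)\). Lemma~\ref{lem:regret} and \eqref{eq:denominator} now give
\begin{equation}\label{eq:mlkrbound}
\E\Reg\le C\bigl(\varepsilon_w^{1/2}+(nv)^{-1/2}\bigr).
\end{equation}

\emph{Prediction controls the sampling term.} Let \(T=\sum_iK_i^2\le S\). H\"older's inequality and \eqref{eq:mass} give
\[
\E\sqrt T\ge(\E T)^{3/2}(\E T^2)^{-1/2}\ge c\sqrt{nv}.
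\]
Since \(\sqrt T=S(\sum_iw_i^2)^{1/2}\), the Cauchy--Schwarz inequality gives \(\E\sum_iw_i^2\ge c/(nv)\). Moreover, \(\varepsilon_w^2\ge\sigma^2\E\sum_iw_i^2\). Thus \((nv)^{-1/2}\le C\varepsilon_w\). The regret is bounded, so \eqref{eq:mlkrbound} proves the claim.

If \(n\E K_1<1\), choose \(t\in[0,1)\) such that \(n\E K_1=1\) for the matrix \(tM\). For that matrix, the preceding argument gives \(\E\sum_iw_i^2\ge c\). With \(Z(t)=\sum_iK_i^t\), the sum of the squared weights for \(tM\) is \(Z(2t)/Z(t)^2\). It is nondecreasing in \(t\) because \(\log Z\) is convex. Hence \(\varepsilon_w\ge c\) for the original matrix, and the claim follows from boundedness of the regret.

\emph{Necessity.} Suppose that \(Dm(\cdot)\omega\equiv0\) with \(\omega\ne0\). Choose \(y\) with \(B^\top y=\omega\), and let \(\Pi\) be the orthogonal projector onto \(y^\perp\). The mean is a function of \(\Pi X\). By the consistency of kernel regression, \(M_n=\Pi/h_n^2\) gives \(\varepsilon_w\to0\) when \(h_n\to0\) and \(nh_n^d\to\infty\). Apply \eqref{eq:loss} with \(\phi(X)=\Pi X\) and \(\theta(u)=c\,\omega^\top(u-u_0)\), where \(u_0\) is an interior point of \(\cU\).
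\end{proof}

\subsection{Arbitrary cells}

\begin{proof}[Proof of Proposition~\ref{prop:arbitrary}]
Suppose that \(m\) is injective on a set \(E\) of full measure. If its maximal rank were below \(k\), the constant rank theorem and Fubini's theorem would give a level set that meets \(E\) more than once. Thus \(Dm\) has rank \(k\) almost everywhere, which requires \(d_\xi\ge k\).

The set \(m(\cU\setminus E)\) has zero \(k\)-dimensional Hausdorff measure, and \(m\) is bi-Lipschitz near each point of rank \(k\). Hence almost every \(u\) has rank \(k\) and is the only preimage of \(m(u)\) in \(\cU\). For such \(u\), compactness gives
\[
\inf_{u'\ne u}\frac{\|m(u')-m(u)\|}{\|u'-u\|}>0 .
\]
Since \(\E\|m(U)-m(U')\|^2=2\tau^2\), we conclude from Lemma~\ref{lem:partition} as in Theorem~\ref{thm:main}(a).

If there is no such set \(E\), then \(U\) is not almost surely a measurable function of \(m(U)\). Consequently, for some coordinate \(j\) and threshold \(t\), the function \(\theta(u)=c(u_j-t)\) takes both signs given \(m(U)\) with positive probability. Apply \eqref{eq:loss}. This also covers the partitions obtained by rounding \(m(U)\), for which \(\tau\to0\).
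\end{proof}

\end{document}
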